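# The exact rate of pathwise propagation of chaos for Consensus-Based Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of the $J$ particles in Consensus-Based Optimization is known to stay within $O(J^{-1/2})$ of a mean-field particle driven by the same Brownian motion. We ask how far apart the laws of the two trajectories actually are. For component-wise noise, the Wasserstein-1 distance in the uniform norm turns out to have exact order $J^{-3/4}$, strictly between the strong rate $J^{-1/2}$ and the weak rate $J^{-1}$. For $k$ particles, the exact order per particle is $k^{1/4}J^{-3/4}$, for every $k\le J$. The lower bound, which holds under an explicit non-degeneracy condition, comes from the instants at which a coordinate crosses the consensus point. The upper bound comes from a multiscale integration by parts on Wiener space. For isotropic noise in dimension at least two, the same argument gives a one-particle error $O(J^{-1+\varepsilon})$ for every $\varepsilon>0$.

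**Keywords.** Propagation of chaos, Consensus-Based Optimization, Wasserstein distance on path space, degenerate diffusions, Malliavin calculus.

**MSC codes.** 65C35, 60H07, 60H10, 49Q22.

## 1 Introduction

The accuracy of a mean-field approximation is usually measured in one of two ways. Strong estimates compare a particle with a mean-field copy driven by the same noise, and weak estimates compare expectations at a fixed time. Neither identifies the error for statistics of a whole trajectory, such as the largest excursion of a particle. That error is governed by the Wasserstein distance on path space, in which every coupling is allowed.

We determine the order of this distance for Consensus-Based Optimization (CBO) with component-wise noise. The question is prompted by the work of Gerber, Hoffmann and Vaes [9], who bound it by $CJ^{-1/2}$ using one particular coupling.

### 1.1 Consensus-Based Optimization

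Let $f\colon\mathbf R^d\to\mathbf R$ be an objective function, let $\beta,\sigma,T>0$, and set $w=e^{-\beta f}$. The CBO system is
$$
dX^{(j)}_t=-(X^{(j)}_t-m^J_t)\,dt+S(X^{(j)}_t-m^J_t)\,dW^{(j)}_t,\qquad m^J_t=\frac{\mu^J_t[xw]}{\mu^J_t[w]},\tag{1.1}
$$
where $\mu^J_t$ is the empirical measure of the $J$ particles. The initial positions are i.i.d. with law $\bar\rho_0$. The noise is either *anisotropic* [5], $S(u)=\sigma\operatorname{diag}(u)$, or *isotropic* [17], $S(u)=\sigma|u|\mathrm I_d$. The mean-field equation is
$$
d\bar X_t=-(\bar X_t-\bar m_t)\,dt+S(\bar X_t-\bar m_t)\,dW_t,\qquad \bar m_t=\frac{\bar\rho_t[xw]}{\bar\rho_t[w]},\qquad\bar\rho_t=\operatorname{Law}(\bar X_t).\tag{1.2}
$$
We study
$$
\mathcal E(J,k)=\inf\ \mathbf E\Big[\frac1k\sum_{j=1}^k\sup_{t\le T}\big|X^{(j)}_t-\bar X^{(j)}_t\big|\Big],
$$
where the infimum runs over all couplings of the first $k$ particles with $k$ independent solutions of (1.2).

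### 1.2 Propagation of chaos

The earlier results closest to ours are the following.

- The mean-field limit for CBO was proved without a rate in [14], and with a rate on an event of large probability in [7]. The bound $\mathcal E(J,k)\le CJ^{-1/2}$ follows from [9, Theorem 2.6]; see also [9, Remark 2.8]. Later work gives estimates that are uniform in time [8] or cover variants of the method [11, 13]. We know of no pathwise estimate for CBO with an exponent larger than $1/2$.
- Weak errors at a fixed time are of order $J^{-1}$. See [6] for general smooth models and [4] for a version of CBO.
- When particles interact only through the drift, Lacker [15] bounds the relative entropy of $k$ trajectories by $C(k/J)^2$. This corresponds to a Wasserstein error $\sqrt k/J$ per particle. Interactions that are not pairwise are treated in [2].
- Grass, Guillin and Poquet [10] obtain the same entropy rate with interaction in a uniformly elliptic diffusion coefficient, for marginals at a fixed time. Entropy on path space is not suited to (1.1), because the quadratic variation of a single trajectory already depends on $m^J$.
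- For the Euler scheme of a scalar elliptic diffusion, Alfonsi, Jourdain and Kohatsu-Higa [1] showed that the pathwise Wasserstein distance decays faster than the strong error. Our question is a mean-field analogue of theirs.

### 1.3 Our contributions

- For anisotropic noise we prove that $\mathcal E(J,k)\asymp k^{1/4}J^{-3/4}$, uniformly in $1\le k\le J$. The rate of [9] is therefore sharp exactly when $k$ is comparable to $J$. The rate $\sqrt k/J$ fails by a power of $J/k$, although the coefficients are smooth.
- For isotropic noise and $d\ge2$ we prove that $\mathcal E(J,k)\le C_\gamma J^{-1/2}(k/J)^\gamma$ for every $\gamma<1/2$. The two standard versions of CBO thus have different pathwise rates.
- For anisotropic noise we show that no non-anticipating coupling improves on $J^{-1/2}$.

The exponent $3/4$ has a simple heuristic explanation. A coordinate that crosses the consensus point spends a time of order $h$ within distance $h$ of it, and moves by only $h^{3/2}$ during that time. The trajectory has a flat spot, which marks the position of $m^J$. Since $m^J-\bar m$ is of order $h=J^{-1/2}$, moving the spot to $\bar m$ costs $J^{-3/4}$. Isotropic noise vanishes only at a point, which a typical particle misses when $d\ge2$.

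Section 2 states the theorems and deduces them from three propositions, which are proved in Sections 3 and 4. Section 5 treats non-anticipating couplings and lists open questions.

### 1.4 Notation

We write $\mu[\psi]=\int\psi\,d\mu$, and $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. Matrices carry the Frobenius norm. For a path $x$ on $[0,T]$, we denote by $|x|_\infty$ its uniform norm, by $[x]_\alpha$ its $\alpha$-Hölder seminorm and by $x^1$ its first coordinate. On $k$-tuples of paths we use the norm $\frac1k\sum_j|x^{(j)}|_\infty$, and $\mathcal W$ is the associated Wasserstein-1 distance. The space $C^r_{\rm pol}$ consists of the $C^r$ functions whose derivatives of orders $0,\dots,r$ grow at most polynomially.

Given a path $m$, let $X[m]$ solve
$$
dX_t=-(X_t-m_t)\,dt+S(X_t-m_t)\,dW_t,\qquad X_0\sim\bar\rho_0 .
$$
We write $X^{(j)}[m]$ when the data are $(X^{(j)}_0,W^{(j)})$. For deterministic $m$, the generator is $L_{m_t}$ and the law is $P_m$. Thus $\mathcal E(J,k)=\mathcal W(\rho^{J,k},P_{\bar m}^{\otimes k})$, where $\rho^{J,k}$ is the law of the first $k$ trajectories of (1.1).

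Constants $c,C>0$ may depend on $f,\beta,\sigma,d,T,\bar\rho_0$ and on parameters declared fixed. They never depend on $J$ or $k$, nor on the variables $h$ and $\delta$ used below.

## 2 Main results

### 2.1 Main assumptions

**Assumption 1.**

- **(H1)** $f\in C^3_{\rm pol}$, and $c|x|^\ell-C\le f(x)\le C|x|^\ell+C$ for some $\ell\ge0$.
- **(H2)** $\bar\rho_0$ has moments of all orders. In the anisotropic case, its one-dimensional marginals have bounded densities. In the isotropic case, it has a bounded density.

We use the following facts from [9, Theorems 2.2, 2.3, 2.6 and Lemma 3.5], whose hypotheses are implied by Assumption 1. Equations (1.1) and (1.2) are well posed, and $\bar m$ is continuous. For every $q<\infty$,
$$
\big\||X^{(j)}|_\infty+|m^J|_\infty+|\bar X|_\infty\big\|_q\le C,\qquad \big\||X^{(j)}-X^{(j)}[\bar m]|_\infty\big\|_q\le CJ^{-1/2}.\tag{2.1}
$$

Lemma 3.1 shows that $\bar m$ is $C^1$. For the lower bound we need crossings to occur in some coordinate, which we take to be the first.

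**Assumption 2.** The density $p_0$ of the first marginal of $\bar\rho_0$ is Lipschitz, $p_0(\bar m^1_0)>0$, and $\dot{\bar m}^1_0\ne0$.

The last condition can be checked from the data, since $\dot{\bar m}_0=\bar\rho_0[L_{\bar m_0}((x-\bar m_0)w)]/\bar\rho_0[w]$. For example, with anisotropic noise, $f=|x|^2/2$ and $\bar\rho_0=\mathcal N(z,\mathrm I_d)$,
$$
\dot{\bar m}_0=\frac{\beta z}{(1+\beta)^2}\Big(1-\sigma^2+\frac{3\beta\sigma^2}{1+\beta}\Big).
$$

### 2.2 Pathwise mean-field rates

**Theorem 2.1 (Anisotropic noise).** *Under Assumption 1,*
$$
\mathcal E(J,k)\le C\,k^{1/4}J^{-3/4}\qquad\text{for all }1\le k\le J .
$$
*If Assumption 2 also holds, there is $J_0$ such that*
$$
\mathcal E(J,k)\ge c\,k^{1/4}J^{-3/4}\qquad\text{for all }J\ge J_0\text{ and }1\le k\le J .
$$

**Theorem 2.2 (Isotropic noise).** *Let $d\ge2$ and fix $\gamma<1/2$. Under Assumption 1,*
$$
\mathcal E(J,k)\le C\,J^{-1/2}(k/J)^{\gamma}\qquad\text{for all }1\le k\le J .
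$$

**Remark 2.3.** When $d=1$ the two noises give the same laws, so Theorem 2.1 applies to both.

### 2.3 Key preparatory results

The first result replaces $k$ interacting particles by particles that are independent given a random consensus path.

**Proposition 2.4 (Reduction to a mixture).** *Suppose Assumption 1 holds, and fix $\gamma\in(0,\frac12)$ and $\lambda\in(0,1]$. For $1\le k\le J/2$ there is a random path $\delta$ with $[\delta]_1\le\lambda$ such that*
$$
\big\||\delta|_\infty+[\delta]_{1/4}\big\|_2\le CJ^{-1/2},\qquad|\mathbf E\delta|_\infty\le CJ^{-1/2-\gamma},\tag{2.2}
$$
$$
\mathcal W\big(\rho^{J,k},\mathbf EP_{\bar m+\delta}^{\otimes k}\big)\le CJ^{-1/2}\big((k/J)^{1/2}+J^{-\gamma}\big).\tag{2.3}
$$
*As $J\to\infty$, the law of $\sqrt{J-k}\,\delta^1_0$ tends to a non-degenerate centred Gaussian, uniformly in $k$.*

The second expands $P_{\bar m+\delta}$ to first order in $\delta$. Call $F$ a *test functional* if it is a 1-Lipschitz function of $k$ paths that depends smoothly on their values at finitely many times, with bounded derivatives of every positive order.

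**Proposition 2.5 (First-order expansion).** *Suppose Assumption 1 holds. Let $\nu=1$ for anisotropic noise, and fix any $\nu\in(1,2)$ for isotropic noise with $d\ge2$. For every test functional $F$ and every $h=2^{-N}$ with $N\ge1$, there is a linear form $\mathcal A$ on $C([0,T],\mathbf R^d)$, of norm at most $C$, such that*
$$
\big|P_{\bar m+\delta}^{\otimes k}[F]-P_{\bar m}^{\otimes k}[F]-\mathcal A\delta\big|\le C\big(|\delta|_\infty h^{1/2}+\sqrt k\,|\delta|_\infty^2\,h^{\nu/2-1}\big)
$$
*for all deterministic $\delta$ with $[\delta]_1\le1$.*

The third provides a Lipschitz functional that detects the flat spot.

**Proposition 2.6 (Detection of crossings).** *Consider anisotropic noise under Assumptions 1 and 2. There are $\lambda\in(0,1]$, $\bar\tau\in(0,T/2]$ and $\bar h,c_1,C_1>0$ with the following property. For $0<\tau\le\bar\tau$ and $0<h\le\bar h\wedge\tau$, there is a $C_1$-Lipschitz function $\varphi$ of one path, with $0\le\varphi\le C_1h^{3/2}$, such that*
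$$
\Psi(\delta):=\frac{P_{\bar m+\delta}[\varphi]}{\tau h^{3/2}}
$$
*satisfies the following whenever $[\delta]_1\le\lambda$.*

- *(a) $\Psi(0)\ge c_1$ and $\Psi(\delta)\le C_1$.*
- *(b) If $0<Bh\le|\delta^1|\le B'h$ on $[0,2\tau]$, then $\Psi(\delta)\le C_1(B^{-1}+B'\sqrt h)$.*
- *(c) If $0<\varepsilon\le\delta^1\le4\varepsilon\le h$ on $[0,2\tau]$, then $\Psi(\delta)-\Psi(0)\ge c_1\varepsilon/h$.*

### 2.4 Proof of the upper bounds

For $k>J/2$ both bounds follow from (2.1), so let $k\le J/2$. Put $\gamma=1/(6-2\nu)$. This equals $1/4$ for $\nu=1$ and tends to $1/2$ as $\nu\to2$. Take $\delta$ from Proposition 2.4, and a dyadic $h\le1/2$ within a factor two of $(k/J)^{2\gamma}$.

Average the estimate of Proposition 2.5 over $\delta$. Since $\mathbf E\mathcal A\delta=\mathcal A\mathbf E\delta$, (2.2) gives
$$
\big|\mathbf EP_{\bar m+\delta}^{\otimes k}[F]-P_{\bar m}^{\otimes k}[F]\big|\le C\big(J^{-1/2-\gamma}+J^{-1/2}h^{1/2}+\sqrt k\,J^{-1}h^{\nu/2-1}\big)\le CJ^{-1/2}(k/J)^\gamma .
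$$
Every 1-Lipschitz function is a pointwise limit of test functionals, obtained by composing it with piecewise linear interpolation and mollifying. Dominated convergence, Kantorovich duality and (2.3) complete the proof. ∎

### 2.5 Proof of the lower bound

Put $\varepsilon=J^{-1/2}$. Take $\delta$ from Proposition 2.4, with $\gamma=3/8$ and with $\lambda$ from Proposition 2.6. By (2.2),
$$
\mathbf E\sup_{t\le2\tau}|\delta_t-\delta_0|\le C\tau^{1/4}\varepsilon.\tag{2.4}
$$

**One particle.** Let $\eta=c_1/(6C_1)$. By the Gaussian limit and (2.4), we can fix first $s>0$ and then $\tau$ such that, for large $J$, the event
$$
\{s\varepsilon\le|\delta^1|\le\varepsilon/s\text{ on }[0,2\tau]\}
$$
has probability at least $1-\eta$. Take $h=\eta s\varepsilon$. Using (b) on this event and (a) on its complement, we get for large $J$
$$
\mathbf E\Psi(\delta)\le C_1\big(2\eta+\eta^{-1}s^{-2}\sqrt h\big)\le c_1/2 .
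$$
Since $\Psi(0)\ge c_1$, testing with $\varphi$ gives $\mathcal W(\mathbf EP_{\bar m+\delta},P_{\bar m})\ge ch^{3/2}$, which is of order $J^{-3/4}$. The error in (2.3) is $O(J^{-7/8})$. Hence $\mathcal E(J,1)\ge cJ^{-3/4}$ for large $J$.

**Many particles.** In the same way, fix $\tau$ and $c_2>0$ such that $\{\varepsilon\le\delta^1\le4\varepsilon\text{ on }[0,2\tau]\}$ has probability at least $c_2$ for large $J$ and all $k\le J/2$. Let $0<s\le\bar h\wedge\tau$ and $k\ge16/s^2$. Set $h=s\sqrt k\,\varepsilon$, so that $4\varepsilon\le h\le s$.

The functional
$$
F=\Big|\frac1k\sum_{j=1}^k\varphi(x^{(j)})-P_{\bar m}[\varphi]\Big|
$$
is $C_1$-Lipschitz. By independence,
$$
P_{\bar m}^{\otimes k}[F]\le C_1h^{3/2}k^{-1/2}=C_1s\,\varepsilon\sqrt h .
$$
By Jensen's inequality and (c),
$$
\mathbf EP_{\bar m+\delta}^{\otimes k}[F]\ge\tau h^{3/2}\,\mathbf E|\Psi(\delta)-\Psi(0)|\ge c_1c_2\tau\,\varepsilon\sqrt h .
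$$
Fix $s$ so small that $2C_1s\le c_1c_2\tau$. The two laws are then at distance at least $cJ^{-1/2}(k/J)^{1/4}$. The error in (2.3) is at most half of this if $J$ is large and $k\le c_3J$, with $c_3$ small. This proves the bound for $16/s^2\le k\le c_3J$.

**Conclusion.** The function $k\mapsto\mathcal E(J,k)$ is non-decreasing. Indeed, by exchangeability, restricting a coupling to a uniformly chosen subset of the indices gives a coupling with the same expected cost. The ranges $k<16/s^2$ and $k>c_3J$ therefore follow from the two cases above. ∎

## 3 Auxiliary results

This section proves Proposition 2.4. Assumption 1 is in force from now on.

### 3.1 Elementary estimates and a linear representation

For adapted $m$ and $m'$, the Burkholder–Davis–Gundy (BDG) and Grönwall inequalities give
$$
\mathbf E\sup_{s\le t}\big|X_s[m]-X_s[m']\big|^2\le C\int_0^t\mathbf E|m_s-m'_s|^2\,ds.\tag{3.1}
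$$
For $\psi\in C^1_{\rm pol}$ and a non-empty set $I$ of indices, (2.1) and the Marcinkiewicz–Zygmund inequality give
$$
\Big\|\frac1{|I|}\sum_{j\in I}\psi(X^{(j)}_t)-\bar\rho_t[\psi]\Big\|_q\le C|I|^{-1/2}.\tag{3.2}
$$
The constant depends on $\psi$ only through its growth bounds.

Both noises can be realized by a linear equation. Let $\mathbf W$ be an $n\times n$ matrix of independent Brownian motions. We call a solution in $\mathbf R^n$ of
$$
dX_t=-(X_t-m_t)\,dt+\sigma\,d\mathbf W_t\,(X_t-m_t)\tag{3.3}
$$
a *block*. For anisotropic noise, $P_m$ is the joint law of $d$ blocks with $n=1$ and independent noises. For isotropic noise, it is the law of one block with $n=d$, because the generators agree.

Let $dG=-G\,dt+\sigma\,d\mathbf W\,G$ with $G_0=\mathrm I_n$. Both $G$ and $G^{-1}$ solve linear equations, so $|G|_\infty$ and $|G^{-1}|_\infty$ have all moments. For deterministic $m$, the block $X_t$ equals $G_tX_0$ plus a function of $\mathbf W$. By (H2), its conditional density given $\mathbf W$ is at most $C|\det G_t|^{-1}$.

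Consequently $X_t$ has a bounded density, and for every function $\Xi\ge0$ of $\mathbf W$,
$$
\mathbf E\big[\Xi\,\mathbf 1_{|X_t-y|\le r}\big]\le Cr^n\|\Xi\|_2 .\tag{3.4}
$$
These bounds are uniform in $m,t,y$ and $r$.

### 3.2 Fluctuations of the consensus point

Set
$$
\xi_t=\mu^J_t-\bar\rho_t,\qquad\Delta_t=m^J_t-\bar m_t,\qquad\psi_t(x)=\frac{(x-\bar m_t)w(x)}{\bar\rho_t[w]},\qquad\Lambda_t=\xi_t[\psi_t].
$$
Note that $\bar\rho_t[\psi_t]=0$.

**Lemma 3.1.** *The path $\bar m$ is $C^1$. For fixed $q\ge2$ and all $s,t\in[0,T]$,*
$$
\|\Delta_t\|_q\le\frac C{\sqrt J},\qquad\|\Delta_t-\Lambda_t\|_q\le\frac CJ,\qquad\|\Lambda_t-\Lambda_s\|_q\le C\sqrt{\frac{|t-s|}J},\qquad|\mathbf E\Delta_t|\le\frac CJ .
$$

*Proof.* For $\psi\in C^3_{\rm pol}$, the function $t\mapsto\bar\rho_t[\psi]$ has the continuous derivative $\bar\rho_t[L_{\bar m_t}\psi]$. Hence $\bar\rho_t[w]$ is $C^1$ and bounded away from zero, and $\bar m$ is $C^1$.

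The definition of $m^J$ gives the identity
$$
\Delta_t-\Lambda_t=-\Delta_t\,\xi_t[w]/\bar\rho_t[w].
$$
With (2.1), (3.2) and Hölder's inequality, it yields the first bound for every $q$. Inserting that bound into the identity yields the second.

Since $SS^{\mathsf T}$ is a quadratic polynomial, for $\psi\in C^3_{\rm pol}$ we have
$$
(L_{m^J_t}-L_{\bar m_t})\psi(x)=b_t(x)\cdot\Delta_t+O\big(|\Delta_t|^2(1+|x|^r)\big)\tag{3.5}
$$
for some $r$, where $b_t$ is deterministic and bounded in $C^1_{\rm pol}$. By Itô's formula,
$$
d\xi_t[\psi]=\Big(\xi_t[L_{\bar m_t}\psi]+\mu^J_t\big[(L_{m^J_t}-L_{\bar m_t})\psi\big]\Big)dt+\frac1J\sum_j\nabla\psi(X^{(j)}_t)\cdot S(X^{(j)}_t-m^J_t)\,dW^{(j)}_t .
$$
In every $L^q$, the drift is $O(J^{-1/2})$ and the density of the quadratic variation is $O(J^{-1})$. Applying BDG with $\psi=w$ and $\psi=xw$ gives the third bound.

For the last bound, fix $t$ and let $v_s(x)=\mathbf E\psi(X_t)$, where $X$ has generator $L_{\bar m}$ and starts from $x$ at time $s$. The flow of (3.3) is affine, so $v_s$ is bounded in $C^3_{\rm pol}$ and solves $\partial_sv_s+L_{\bar m_s}v_s=0$. Therefore
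$$
\mathbf E\xi_t[\psi]=\int_0^t\mathbf E\,\mu^J_s\big[(L_{m^J_s}-L_{\bar m_s})v_s\big]\,ds .
$$
Apply (3.5) to $v_s$. By (3.2) and the first bound, replacing $\mu^J_s[b_s]$ by $\bar\rho_s[b_s]$ and dropping the quadratic term costs $O(J^{-1})$. Thus
$$
|\mathbf E\xi_t[\psi]|\le\frac CJ+C\int_0^t|\mathbf E\Delta_s|\,ds.\tag{3.6}
$$
Take $\psi=\psi_t$, use the second bound, and apply Grönwall's lemma. ∎

In particular, (3.6) gives the usual weak rate $|\mathbf E\psi(X^{(1)}_t)-\bar\rho_t[\psi]|\le C/J$.

### 3.3 Removing particles from the interaction

We use a cavity argument. Let $k\le J/2$, and let $\tilde m$ be the consensus point of the CBO system formed by the particles $k+1,\dots,J$ alone, with the same data. Lemma 3.1 applies to the corresponding processes $\tilde\Delta$ and $\tilde\Lambda$. Put $\tilde X^{(j)}=X^{(j)}[\tilde m]$ for all $j\le J$.

**Lemma 3.2.** *For all $j\le J$, we have $\big\||X^{(j)}-\tilde X^{(j)}|_\infty\big\|_2\le C\sqrt k/J$.*

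*Proof.* Fix $t$ and let $g(x)=(x-\tilde m_t)w(x)$. Since $\sum_{j>k}g(\tilde X^{(j)}_t)=0$,
$$
\mu^J_t[w]\,(m^J_t-\tilde m_t)=\frac1J\sum_{j\le k}g(X^{(j)}_t)+\frac1J\sum_{j>k}\big(g(X^{(j)}_t)-g(\tilde X^{(j)}_t)\big).
$$
We have $g=\bar\rho_t[w]\psi_t-w\tilde\Delta_t$. By (3.2), the first term has $L^2$ norm at most $C(\sqrt k/J+kJ^{-3/2})\le C\sqrt k/J$.

The square of the second term is at most $CQ\,J^{-1}\sum_{j>k}|X^{(j)}_t-\tilde X^{(j)}_t|^2$, where, for some integer $r$,
$$
Q=(1+|\tilde m_t|^2)\,\frac1J\sum_{j>k}\big(1+|X^{(j)}_t|^{2r}+|\tilde X^{(j)}_t|^{2r}\big).
$$
As in [9], we discard an unlikely event. For a large constant $R$, the event that $Q>R$ or $\mu^J_t[w]<\bar\rho_t[w]/2$ has probability at most $CJ^{-4}$, by (3.2) and Lemma 3.1 with $q=8$. By (2.1) and the Cauchy–Schwarz inequality, it contributes at most $CJ^{-2}$ to $e(t):=\mathbf E|m^J_t-\tilde m_t|^2$.

Using (3.1), we obtain $e(t)\le Ck/J^2+C\int_0^te(s)\,ds$. Grönwall's lemma and (3.1) give the claim. ∎

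*Proof of Proposition 2.4.* Extend $\tilde\Lambda$ as a constant after time $T$, and let $\delta'_t$ be its average over $[t,t+J^{-2\gamma}]$. By Lemma 3.1 and Kolmogorov's criterion,
$$
\big\||\tilde\Lambda|_\infty+[\tilde\Lambda]_\alpha\big\|_q\le CJ^{-1/2}\qquad\text{for fixed }\alpha<\tfrac12,\ q<\infty,
$$
and the same holds for $\delta'$. Moreover $[\delta']_1\le J^{2\gamma(1-\alpha)}[\tilde\Lambda]_\alpha$. Choose $\alpha$ with $2\gamma(1-\alpha)<1/2$. Markov's inequality with large $q$ gives $\mathbf P([\delta']_1>\lambda)\le CJ^{-2}$.

Set $\delta=\delta'\mathbf 1_{[\delta']_1\le\lambda}$. Lemma 3.1 gives
$$
\|\delta_t-\tilde\Lambda_t\|_2+\|\delta_t-\tilde\Delta_t\|_2\le CJ^{-1/2-\gamma},\tag{3.7}
$$
and (2.2) follows.

The pair $(\tilde m,\delta)$ is independent of $(X^{(j)}_0,W^{(j)})_{j\le k}$. Hence $(X^{(j)}[\bar m+\delta])_{j\le k}$ has law $\mathbf EP^{\otimes k}_{\bar m+\delta}$. Now (2.3) follows from Lemma 3.2, (3.7), and (3.1) applied conditionally on $(\tilde m,\delta)$.

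Finally, $\tilde\Lambda^1_0$ is the average of $J-k$ independent copies of $\psi^1_0(X_0)$. This variable is centred, and it is almost surely non-zero by (H2). The central limit theorem and (3.7) give the last claim. ∎

## 4 Proof of the perturbation results

### 4.1 Damped variation processes

Fix a deterministic $\delta$ with $[\delta]_1\le1$, put $\varepsilon=|\delta|_\infty$, and let $\theta\in[0,1]$. We first work with one block (3.3), for $m=\bar m+\theta\delta$, keeping the same symbols for the corresponding components. Write $U=X-m$. All estimates are uniform in $\theta$.

The derivative $Y=\partial_\theta X$ solves
$$
dY=-(Y-\delta)\,dt+\sigma\,d\mathbf W\,(Y-\delta),\qquad Y_0=0 .
$$
It depends neither on $\theta$ nor on $X_0$. We reproduce $Y$, up to a remainder, by an adapted shift of the noise. This approximate integration by parts follows an idea of Hairer and Mattingly [12], and balancing the remainder against the size of the shift is in the spirit of [3]. Here the feedback that defines the shift must switch off where the noise vanishes.

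Let $a=1/2$ if $n=1$, and $a=2-\nu$ if $n\ge2$. Fix a smooth $\omega\colon\mathbf R^n\to(0,1]$ equal to $1$ for $|x|\le1$ and to $|x|^{a-2}$ for $|x|\ge2$. Set $h_i=2^{-i}$ for $i\ge0$, and for $i\ge1$ define
$$
\omega_i(x)=\omega(x/h_i),\qquad\kappa_i(x)=Kh_i^{-3}|x|^2\omega_i(x).
$$
With constants independent of $K$,
$$
|x||\nabla\omega_i|+|x|^2|D^2\omega_i|\le C\omega_i\mathbf 1_{|x|\ge h_i},\qquad\kappa_i(x)\ge\frac{cK}{h_i}\Big(\frac{|x|}{h_i}\Big)^a\ \text{ for }|x|\ge h_i.\tag{4.1}
$$
We may therefore fix $K$ so large that, for all $i\ge1$,
$$
([\bar m]_1+1)\,|\nabla\omega_i|\le\kappa_i\omega_i.\tag{4.2}
$$

Define the remainder $V^i$ and the matrix-valued shift $u^i$ by
$$
dV^i=-(V^i-\delta)\,dt+\sigma\,d\mathbf W\,(V^i-\delta)-\kappa_i(U)V^i\,dt,\qquad V^i_0=0,\tag{4.3}
$$
$$
u^i=\sigma^{-1}Kh_i^{-3}\omega_i(U)\,V^iU^{\mathsf T}.
$$
Also put $\kappa_0=0$, $V^0=Y$ and $u^0=0$. Then
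$$
\sigma u^iU=\kappa_i(U)V^i,\qquad|\nabla\kappa_i(U)|\,|V^i|\le C|u^i|.\tag{4.4}
$$

**Lemma 4.1.** *For all $i\ge0$,*
$$
\big\||V^i|_\infty\big\|_4\le C\varepsilon,\qquad\big\||V^i|_\infty\big\|_2\le C\varepsilon h_i^{1/2},\qquad\mathbf E\int_0^T|u^i|^2dt\le C\varepsilon^2h_i^{\nu-3}.
$$

*Proof.* We drop the index $i$. Let $V[b]$ solve (4.3) with $\delta$ replaced by a bounded adapted process $b$, with $U$ unchanged. For $q\ge2$, the drift of $|V[b]|^q$ is at most
$$
(C-q\kappa(U))\,|V[b]|^q+C\,|V[b]|^{q-2}|b|^2.\tag{4.5}
$$
Dropping $\kappa$ and using the BDG and Grönwall inequalities gives
$$
\mathbf E|V[b]|_\infty^q\le C\,\mathbf E\int_0^T|b|^q\,dt.\tag{4.6}
$$
This proves the first bound and settles the case $i=0$.

**Bounding the remainder.** Write $V=V'+V''$, where $V'=V[\delta\mathbf 1_{|U|\le h}]$ and $V''=V[\delta\mathbf 1_{|U|>h}]$. By (4.6) and (3.4), $\mathbf E|V'|_\infty^2\le C\varepsilon^2h$.

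For $V''$, take $q=2+4/a$. By Young's inequality and (4.1), the drift (4.5) is at most
$$
C|V''|^q+C\varepsilon^q\kappa(U)^{1-q/2}\mathbf 1_{|U|>h}\le C|V''|^q+C\varepsilon^qh^{q/2-1}\min\{1,h^2/|U|^2\}.
$$
Since $\mathbf P(|U_t|\le r)\le Cr$ for all $r$, the last minimum has expectation at most $Ch$. Stopping $e^{-Ct}|V''_t|^q$ when $|V''|$ reaches $y$ gives
$$
\mathbf P(|V''|_\infty\ge y)\le C(\varepsilon h^{1/2}/y)^q .
$$
As $q>2$, the second bound follows.

**Bounding the shift.** We have $dU=-(U+\dot m)\,dt+\sigma\,d\mathbf W\,U$. Below, $\omega$ and $\kappa$ stand for $\omega_i(U)$ and $\kappa_i(U)$. By (4.1) and (4.2), the drift of $\omega$ is at most $(C+\kappa)\omega$. The density of its covariation with $|V|^2$ is at most $C\omega(|V|^2+\varepsilon^2)$. Together with (4.5) for $q=2$, this gives
$$
\frac d{dt}\mathbf E[\omega|V|^2]\le-\mathbf E[\kappa\omega|V|^2]+C\,\mathbf E[\omega|V|^2]+C\varepsilon^2\,\mathbf E\omega .
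$$
Because $U_t$ has a bounded density, $\mathbf E\omega\le Ch^\nu$. For $n=1$ this uses the integrability of $|x|^{-3/2}$ at infinity. For $n\ge2$ it uses $\omega\le C(h/|U|)^\nu$ and $\nu<n$.

Grönwall's lemma now gives $\mathbf E\int_0^T\kappa\omega|V|^2dt\le C\varepsilon^2h^\nu$. Since $|u|^2=\sigma^{-2}Kh^{-3}\kappa\omega|V|^2$, the third bound follows. ∎

### 4.2 Proof of Proposition 2.5

Let $\nabla_u$ denote the Malliavin derivative paired with $u$, the initial data being frozen. For adapted square-integrable $u$ and $\Phi\in\mathbb D^{1,2}$, the duality formula [16, Section 1.3] reads
$$
\mathbf E\nabla_u\Phi=\mathbf E\Big[\Phi\int_0^Tu:d\mathbf W\Big].\tag{4.7}
$$

**Step 1: The derivatives.** Put $\Gamma^j_{s,t}=e^{-\int_s^t\kappa_j(U_r)dr}\,G_tG_s^{-1}$. Variation of constants gives
$$
V^j_t=\delta_t-\Gamma^j_{0,t}\delta_0-\int_0^t\Gamma^j_{s,t}\big(\kappa_j(U_s)\delta_s+\dot\delta_s\big)\,ds .
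$$
The processes $G$, $G^{-1}$ and $U$ solve linear equations, and $\kappa_j$ is smooth and non-negative with bounded gradient. Hence $V^j_t$ belongs to every $\mathbb D^{1,q}$ and is continuously differentiable in $\theta$ in every $L^q$.

By (4.4) and the equation satisfied by $Y-V^i$,
$$
\nabla_{u^i}X_t=\int_0^tG_tG_s^{-1}\sigma u^i_sU_s\,ds=Y_t-V^i_t.\tag{4.8}
$$
Both $\nabla_{u^i}V^j$ and $\partial_\theta V^j$ have the form $Z_t=\int_0^t\Gamma^j_{s,t}\zeta_s\,ds$, with respectively
$$
\zeta=\sigma u^i(V^j-\delta)-\big(\nabla\kappa_j(U)\cdot(Y-V^i)\big)V^j,\qquad\zeta=-\big(\nabla\kappa_j(U)\cdot(Y-\delta)\big)V^j .
$$

**Step 2: Bounding the derivatives.** We claim that, for $|i-j|\le1$,
$$
\mathbf E|\nabla_{u^i}V^j|_\infty+\mathbf E|\partial_\theta V^j|_\infty\le C\varepsilon^2h_j^{\nu/2-1}.\tag{4.9}
$$
By (4.4), in both cases $|\zeta|\le Cv\,\Pi$, where
$$
v=|u^i|+|u^j|,\qquad\Pi=\varepsilon+|Y|+|V^i|+|V^j| .
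$$
Call a time $s$ *near* if $|U_s|\le h_j$ or $j=0$, and *far* otherwise.

The variable $\sup_{t\ge s}|G_tG_s^{-1}|$ has bounded mean and is independent of the past at time $s$. The near times therefore contribute to $\mathbf E|Z|_\infty$ at most
$$
C\,\mathbf E\int_{\rm near}v\,\Pi\,ds\le C\Big(\mathbf E\int_0^Tv^2ds\Big)^{1/2}\Big(\mathbf E\int_{\rm near}\Pi^2ds\Big)^{1/2}\le C\varepsilon h_j^{(\nu-3)/2}\cdot\varepsilon h_j^{1/2}.
$$
Here we used Lemma 4.1 for $v$, $V^i$ and $V^j$. For $j\ge1$ we also used (3.4) with $\Xi=(\varepsilon+|Y_s|)^2$.

At far times $\kappa_j(U)\ge c/h_j$, so $\int_{{\rm far}\cap[0,t]}e^{-2\int_s^t\kappa_j(U_r)dr}\,ds\le Ch_j$. By the Cauchy–Schwarz inequality, these times contribute at most
$$
Ch_j^{1/2}\,\mathbf E\Big[|G|_\infty|G^{-1}|_\infty\cdot|\Pi|_\infty\cdot\Big(\int_0^Tv^2ds\Big)^{1/2}\Big].
$$
Hölder's inequality with exponents $(4,4,2)$ and Lemma 4.1 prove (4.9).

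**Step 3: Integration by parts.** From now on, $X$, $Y$, $V^i$ and $u^i$ denote the collections of these processes over the $kd/n$ blocks that make up $k$ independent particles. The blocks have independent noises, so $I^i=\sum_{\rm blocks}\int_0^Tu^i:d\mathbf W$ satisfies
$$
\|I^i\|_2\le C\sqrt k\,\varepsilon h_i^{(\nu-3)/2}.
$$
Define the symmetric bilinear form $\mathcal B(Z,Z')=\mathbf E\,D^2F(X)[Z,Z']$. Applying (4.7) to $\Phi=DF(X)[V^j]$ and using (4.8), we find
$$
\mathcal B(Y-V^i,V^j)=\mathbf E\,DF(X)\big[I^iV^j-\nabla_{u^i}V^j\big].
$$
Since $F$ is 1-Lipschitz, Lemma 4.1 and (4.9) give
$$
|\mathcal B(Y-V^i,V^j)|\le C\sqrt k\,\varepsilon^2h_j^{\nu/2-1}\qquad\text{for }|i-j|\le1.\tag{4.10}
$$

**Step 4: Summing over scales.** We have
$$
\frac d{d\theta}\mathbf EF(X)=\mathbf E\,DF(X)[V^N]+A(\theta),\qquad A(\theta):=\mathbf E\,DF(X)[Y-V^N].\tag{4.11}
$$
The first term is at most $C\varepsilon h_N^{1/2}$ in absolute value.

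At $\theta=0$, the processes $X$ and $U$ do not depend on $\delta$, and (4.3) makes sense for every continuous $\delta$. Thus $\mathcal A\delta:=A(0)$ is a linear form, of norm at most $C$ by (4.6).

Finally, $A'(\theta)=\mathcal B(Y-V^N,Y)-\mathbf E\,DF(X)[\partial_\theta V^N]$. Since $\mathcal B$ is symmetric and $V^0=Y$, telescoping gives
$$
\mathcal B(Y-V^N,Y)=\sum_{i=1}^N\mathcal B\big(V^{i-1}-V^i,\,V^{i-1}+V^i\big)-\mathcal B(Y-V^N,V^N).
$$
After writing $V^{i-1}-V^i=(Y-V^i)-(Y-V^{i-1})$, every term is covered by (4.10). As $\nu<2$, the resulting geometric sum is bounded by a multiple of its last term. With (4.9), this gives $|A'(\theta)|\le C\sqrt k\,\varepsilon^2h_N^{\nu/2-1}$. Integrating (4.11) over $\theta\in[0,1]$ finishes the proof. ∎

### 4.3 Proof of Proposition 2.6

Only first coordinates are involved, so we drop the superscript $1$. Here $G_t=\exp(\sigma W_t-(1+\sigma^2/2)t)$, and $H=1/G$ satisfies $dH=H\big((1+\sigma^2)\,dt-\sigma\,dW\big)$. The solution and its density are
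$$
X_t[m]=G_t\Big(X_0+\int_0^tm\,dH\Big),\qquad p^m_t(x)=\mathbf E\Big[H_t\,p_0\Big(H_tx-\int_0^tm\,dH\Big)\Big].\tag{4.12}
$$
It follows that $p^{\bar m}_t(x)$ is jointly continuous, and that
$$
p^m_t\le C,\qquad|p_t^{\bar m+\delta}-p_t^{\bar m}|\le C\sup_{s\le t}|\delta_s|.\tag{4.13}
$$
By Assumption 2, we can fix $\bar\tau\le1\wedge(T/2)$, $\lambda\in(0,1]$ and $c_0>0$ such that
$$
|\dot{\bar m}_t|\ge2\lambda,\qquad p^{\bar m}_t(\bar m_t+y)\ge c_0\qquad\text{for }t\le\bar\tau,\ |y|\le\bar\tau.\tag{4.14}
$$
Let $M=[\bar m]_1$, and assume $h\le\tau\le\bar\tau$ and $(M+3)h\le\bar\tau$. In this proof, uniform norms are taken on $[0,2\tau]$. The constants $c,C$ depend neither on $\tau$ nor on the parameter $R$ below.

**Step 1: The functional.** Let $\chi$ be a smooth probability density supported in $[M+2,M+3]$, and let $g(y)=e^{-y^2/2}$. For a path $x$, put $z_t=(x_t-\bar m_t)/h$ and
$$
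\varphi_0(x)=\sqrt h\int_0^\tau\chi(z_t)\,g\Big(\frac{x_{t+h}-x_t}{h^{3/2}}\Big)dt,\qquad\mathcal T(x)=\frac1h\int_0^\tau\frac{dt}{1+z_t^2}.
$$
Take a smooth cutoff $\eta$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $R\ge1$, set
$$
\varphi=\varphi_0\,\eta(\mathcal T/R),\qquad\varphi_1=\varphi_0-\varphi .
$$
We have $0\le\varphi_0\le Ch^{3/2}\mathcal T$ and $|D\mathcal T[y]|\le\mathcal T|y|_\infty/h$. The product rule gives
$$
|D\varphi[y]|\le C\,\mathbf 1_{\mathcal T\le2R}\,Q,\qquad|D\varphi_1[y]|\le C\,\mathbf 1_{\mathcal T\ge R}\,Q,\tag{4.15}
$$
where
$$
Q=\frac1h\int_0^\tau\mathbf 1_{|z_t|\le M+3}\big(\sqrt h\,|y|_\infty+|y_{t+h}-y_t|\big)dt\le C\,\mathcal T\,|y|_\infty .
$$
Thus $\varphi$ is $CR$-Lipschitz and $0\le\varphi\le CRh^{3/2}$.

**Step 2: The effect of the cutoff.** Suppose $[\delta]_1\le\lambda$ and $|\delta|_\infty\le h$. Let $m=\bar m+\theta\delta$ with $\theta\in[0,1]$, and $U=X[m]-m$. The process $HU$ is absolutely continuous with derivative $-H\dot m$. By (4.14), it is monotone on $[0,\tau]$ with speed at least $\lambda\min H$. Since $1+U_t^2/h^2\le3(1+z_t^2)$, a change of variables gives
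$$
\mathcal T(X[m])\le\Xi:=\frac{3\pi\max_{[0,T]}H}{\lambda\min_{[0,T]}H},\qquad\mathbf P(\Xi\ge R)\le\frac CR .
$$
Both $\Xi$ and $Y=\partial_\theta X[m]$ are functions of $W$. By (4.6) and BDG,
$$
\big\|\sqrt h\,|Y|_\infty+|Y_{t+h}-Y_t|\big\|_4\le C\sqrt h\,|\delta|_\infty .
$$
We apply (3.4) to the bound $\varphi_1\le\varphi_0\mathbf 1_{\mathcal T\ge R}$, and to (4.15) with $y=Y$, integrated over $\theta$. This yields
$$
\frac{P_{\bar m}[\varphi_1]}{\tau h^{3/2}}\le CR^{-1/2},\qquad\frac{\big|P_{\bar m+\delta}[\varphi_1]-P_{\bar m}[\varphi_1]\big|}{\tau h^{3/2}}\le CR^{-1/4}\,\frac{|\delta|_\infty}h.\tag{4.16}
$$

**Step 3: The mean of $\varphi_0$.** Now let $m=\bar m+\delta$, with no restriction on $|\delta|_\infty$. By (4.12),
$$
X_{t+h}-X_t=G_{t+h}\int_t^{t+h}(m_s-X_t)\,dH_s .
$$
For a continuous function $b$ on $[0,1]$, let
$$
I(b)=h^{-1/2}G_h\int_0^hb(s/h)\,dH_s,\qquad\Theta(b)=\mathbf E\,g(I(b)).
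$$
Conditioning on $X_t=\bar m_t+hz$ gives
$$
\frac{P_{\bar m+\delta}[\varphi_0]}{\tau h^{3/2}}=\frac1\tau\int_0^\tau\!\!\int\chi(z)\,p_t^{\bar m+\delta}(\bar m_t+hz)\,\Theta(b^\delta_{t,z})\,dz\,dt,\tag{4.17}
$$
where $b^\delta_{t,z}(r)=(\bar m_{t+hr}-\bar m_t+\delta_{t+hr})/h-z$.

On $[0,h]$, both $G-1$ and $H-1$ are $O(\sqrt h)$ in every $L^q$. Hence $I(b)$ differs from the Gaussian variable $-\sigma h^{-1/2}\int_0^hb(s/h)\,dW_s$ by at most $C\sqrt h\,|b|_\infty$ in $L^2$. The counterpart of $\Theta$ for this Gaussian variable is
$$
\Theta_0(b)=\Big(1+\sigma^2\int_0^1b^2\Big)^{-1/2}.
$$
As $g'$ and $g''$ are bounded,
$$
|\Theta(b)-\Theta_0(b)|\le C\sqrt h\,|b|_\infty,\qquad\big|D\Theta(b)[e]-D\Theta_0(b)[e]\big|\le C\sqrt h\,(1+|b|_\infty)|e|_\infty.\tag{4.18}
$$

**Step 4: Conclusion.** For $z$ in the support of $\chi$, we have $-2M-3\le b^0_{t,z}\le-2$.

(a) By (4.14) and (4.16)–(4.18), $\Psi(0)\ge c-C\sqrt h-CR^{-1/2}$. Since $\varphi\le\varphi_0$ and $\Theta\le1$, (4.13) and (4.17) give $\Psi(\delta)\le C$.

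(b) If $B<4M+6$, the claim follows from $\Psi(\delta)\le C$. Otherwise $B/2\le|b^\delta_{t,z}|\le2B'$, so $\Theta(b^\delta_{t,z})\le C(B^{-1}+B'\sqrt h)$. Insert this into (4.17).

(c) For every $\theta\in[0,1]$, the function $b=b^{\theta\delta}_{t,z}$ takes values in $[-2M-3,-1]$. Its derivative $e=\partial_\theta b$ takes values in $[\varepsilon/h,4\varepsilon/h]$. Hence
$$
D\Theta_0(b)[e]=-\sigma^2\,\Theta_0(b)^3\int_0^1be\ \ge\ c\,\varepsilon/h .
$$
By (4.18), $\Theta(b^\delta_{t,z})-\Theta(b^0_{t,z})\ge(c-C\sqrt h)\,\varepsilon/h$. By (4.13), the change of density in (4.17) costs at most $C\varepsilon$. With (4.14) and (4.16), we obtain
$$
\Psi(\delta)-\Psi(0)\ge\big(c-C\sqrt h-CR^{-1/4}\big)\,\varepsilon/h .
$$
It remains to fix $R$ large and $\bar h$ small. ∎

## 5 Extensions and perspectives

### 5.1 Non-anticipating couplings

The proof of the upper bound uses duality and does not exhibit a coupling. The next result shows that the rate of Theorem 2.1 cannot be reached by correlating the driving noises in an adapted way. Within that class of couplings, the rate of [9] is optimal even for one particle.

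**Proposition 5.1.** *Consider anisotropic noise under Assumption 1. Suppose that (1.1) and (1.2) are solved on one filtered probability space, each by an adapted process driven by a Brownian motion of that filtration. Then $\mathbf E|X^{(1)}-\bar X|_\infty\ge cJ^{-1/2}$ for $J\ge J_0$, where $c$ and $J_0$ do not depend on the coupling.*

*Proof.* We keep only first coordinates, and write $X=X^{(1)}$ and $D=X-\bar X$. Then $dD=(\Delta-D)\,dt+d\mathcal N$ for a continuous martingale $\mathcal N$ started at zero. By Lemma 3.1, for $\tau\le1\wedge T$,
$$
\mathbf E\sup_{t\le\tau}|\mathcal N_t|\le3\,\mathbf E|D|_\infty+C\tau J^{-1/2}.
$$
The Kunita–Watanabe inequality gives $d\langle\mathcal N\rangle_t\ge\sigma^2\zeta_t^2\,dt$, where
$$
\zeta=\big||X-m^J|-|\bar X-\bar m|\big|\ge|\Delta|\,\mathbf 1_{|X-\bar m|\ge|\Delta|}-|D| .
$$
By the BDG and Cauchy–Schwarz inequalities, $\mathbf E\sup_{t\le\tau}|\mathcal N_t|\ge c\tau^{-1/2}\int_0^\tau\mathbf E\zeta_t\,dt$.

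The central limit theorem for $\Lambda_0$ and Lemma 3.1 give $\mathbf E|\Delta_t|\ge cJ^{-1/2}$ for small $t$ and large $J$. By (2.1), (3.4) and Lemma 3.1, $\mathbf P(|X_t-\bar m_t|<|\Delta_t|)\to0$ uniformly in $t$. The indicator therefore changes this expectation by $o(J^{-1/2})$.

For small $\tau$ and large $J$ we conclude that
$$
c\sqrt\tau\,J^{-1/2}\le C\,\mathbf E|D|_\infty+C\tau J^{-1/2},
$$
with $c$ and $C$ independent of $\tau$. Fixing $\tau$ small enough proves the claim. ∎

### 5.2 Open questions

- The lower bound of Theorem 2.1 carries over to the Wasserstein-$p$ distance for every $p\ge1$. Our upper bounds are proved only for $p=1$.
- For isotropic noise, we have not determined whether the bound of Theorem 2.2 holds with $\gamma=1/2$.
- We assume more regularity of $f$ and $\bar\rho_0$ than [9] does, and we have not tracked how the constants depend on $T$, $\beta$ and $d$.
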